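# Hamiltonian Learning from Passive Weak Monitoring in a Single Basis: Exact Identifiability and Reconstruction at All Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dispersive readout monitors one observable, $\sigma_z$, on each qubit of a processor. Its averaged signals miss at first order the terms that commute with $\sigma_z$, and they fade as the readout dephases the initial state. Here we determine what the full measurement record reveals, and at what cost. We prove that two arbitrary Hamiltonians with analytic time dependence produce the same records from computational-basis inputs if and only if they differ by diagonal changes of frame and by time reversal of dynamically independent parts. For sparse $n$-qubit Hamiltonians, every local Lipschitz quantity that respects these symmetries can be estimated to accuracy $\epsilon$, throughout a window of length $T$, from $\mathrm{poly}(1/\epsilon)\log(nT)$ runs. If every qubit feels a transverse field, we reconstruct the whole Hamiltonian in a canonical frame, including detunings and $ZZ$ couplings. This uses no state preparation, control or feedback, and the window may exceed the dephasing time by any factor. The reconstruction takes $\epsilon^{-4-o(1)}\log(nT)$ runs and leaves one sign for each cluster of time-reversal-breaking terms. When these terms robustly connect the system, it takes $\epsilon^{-2-o(1)}\log(nT)$ runs and leaves one global sign. Both exponents are optimal.

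## I. Introduction

The calibration of a quantum processor requires knowledge of the Hamiltonian that it implements while it runs. For static sparse Hamiltonians, Hamiltonian learning (HL) provides this knowledge at a cost logarithmic in the system size [1, 2], and it has been demonstrated on more than a hundred qubits [3]. For time-dependent generators, Stilck França *et al.* obtained logarithmic sample complexity on windows of constant length [4]. These protocols prepare and measure the qubits in several bases, and they end the evolution at each time of interest.

Continuous weak measurement avoids this interruption. Siva *et al.* used it to reconstruct pulses on one and two superconducting qubits [5]. Jiménez-Rodríguez, Franceschetto, Acín and Pereira extended the method to sparse many-body systems, with separable probes and explicit error bounds [6]. Both works invert the *averaged* signals. The window must therefore be much shorter than the dephasing time, and the first-order inversion does not recover detunings or $ZZ$ couplings. Moreover, the bound of Ref. [6] depends on the conditioning and the errors of the reconstruction itself. It grows exponentially with time, and the algorithm propagates the full density matrix. This raises the question of which limitations come from the readout and which come from averaging its output.

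Partial answers are known in related settings. Measurements in a fixed basis cannot detect conjugation by a diagonal unitary [7] or the replacement $H\mapsto-\bar H$ [8]. Gong *et al.* showed that these are the only ambiguities for generic static nearest-neighbor $X/Z$ Hamiltonians on chains and rectangular lattices, which they learn from $\widetilde O(\mathrm{poly}(n)/\epsilon^2)$ computational-basis experiments [8]. Their model has prepared inputs and no measurement during the evolution, so it differs from the one studied here. Correlation functions of continuous records obey exact formulas [9, 10] and have been fitted to estimate parameters [11]. Equilibrium two-time correlations have also been used for static HL [12]. To our knowledge, no classification of the ambiguities of single-basis monitoring is available, nor a many-body guarantee at long times.

In this work we provide both, using correlations of the record. There are four contributions: (i) we classify exactly the Hamiltonians that give the same records, with no locality or genericity assumption; (ii) for sparse Hamiltonians, we show that every local Lipschitz invariant can be learned efficiently at all times; (iii) for driven Hamiltonians, we reconstruct all coefficients from arbitrary unknown initial states, with a priori guarantees and classical cost nearly linear in $nT$; and (iv) we prove that the precision exponents are optimal, and that removing the drive assumption or the remaining signs costs exponentially many runs.

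Section II introduces the model and its symmetries, and Sec. III describes the protocol. Section IV gives the classification. Section V gives the sample complexity and the lower bounds, and Sec. VI concludes. The proofs are in the appendices.

## II. Preliminaries

We consider $n$ qubits with Hamiltonian
$$H(t)=\sum_i\mu_i(t)W_i,\qquad t\in[0,T],\quad T\ge3,$$
where the $W_i$ are Pauli strings. A *run* is one monitored evolution over $[0,T]$. The task is to learn $H(t)$ on $[1,T-1]$ from $N$ runs. We write $X_j,Y_j,Z_j$ for the Pauli matrices on qubit $j$. A bar denotes entrywise complex conjugation in the computational basis.

### A. Continuous weak measurements

For Hermitian $B$, let $\mathcal J_B(\rho)=\frac12(B\rho+\rho B)$, and put $\mathcal J_j=\mathcal J_{Z_j}$. Then $\mathcal J_j^2$ is the channel that completely dephases qubit $j$. We use the model of Ref. [6], allowing detector efficiencies $\eta_j\in(0,1]$. The average state and the currents obey
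$$\dot\rho=\mathcal L_t\rho=-i[H(t),\rho]+\sum_j\Gamma_j(\mathcal J_j^2-1)\rho,\qquad I_j=\kappa_j\langle Z_j\rangle_{\rm c}+\xi_j .\tag{1}$$
Here $\kappa_j=\sqrt{2\eta_j\Gamma_j}$, the $\xi_j$ are independent white noises, and $\langle\cdot\rangle_{\rm c}$ refers to the conditional state. The $\Gamma_j>0$ and $\eta_j$ are known. We denote the propagator of $\mathcal L_t$ by $\Phi_{t,s}$.

We need two standard facts. First, for $t_1<\dots<t_l$ [9–11],
$$\mathbb E\prod_{i=1}^l\frac{I_{j_i}(t_i)}{\kappa_{j_i}}=\operatorname{Tr}\big[\mathcal J_{j_l}\Phi_{t_l,t_{l-1}}\cdots\Phi_{t_2,t_1}\mathcal J_{j_1}\rho(t_1)\big].\tag{2}$$
This identity is understood after integration against bounded filters with disjoint supports. Second, at unit efficiency the record has density $\operatorname{Tr}[M(T)\rho(0)M(T)^\dagger]$ with respect to pure white noise [13], where $M(0)=1$ and, in the Itô sense,
$$dM=-\Big(iH+\tfrac14\sum_j\Gamma_j\Big)M\,dt+\sum_j\sqrt{\Gamma_j/2}\,Z_jM\,I_j\,dt .\tag{3}$$
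An inefficient record is a rescaled efficient record with independent noise added.

### B. Sparse Hamiltonians and patches

**Definition 1 (Sparse Hamiltonian).** We call $H$ *sparse* if the $W_i$ are known, each acts on at most $k_0$ qubits and overlaps at most $\mathcal D$ others, and
$$|\mu_i^{(k)}(t)|\le\Lambda^{k+1}k!\qquad\text{for all }i,\ t\text{ and }k\ge0.\tag{4}$$

Two qubits are *neighbors* if some $W_i$ acts on both, and distances refer to this graph. For a set $R$ of qubits, $\partial R$ is the set of its neighbors outside $R$. Given $b\in\{0,1\}^{\partial R}$, the *patch Hamiltonian* is the operator on $R$
$$H_{R|b}=\sum_{i:\ \operatorname{supp}W_i\cap R\neq\emptyset}\mu_i\,\langle b|W_i|b\rangle .$$

The symbols $C,c>0$ and the word "bounded" refer to constants. They may depend on $k_0,\mathcal D,\Lambda$, on fixed upper and lower bounds for $\Gamma_j,\eta_j$, and on the number $g$ below. They never depend on $n$, on $T$, or on the accuracy and failure probability $\epsilon,\delta\in(0,\frac12)$. The notation $\epsilon^{-o(1)}$ stands for $\exp(C\sqrt{\log(1/\epsilon)})$.

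### C. Frames and time reversal

A *change of frame* is a map
$$H\mapsto DHD^\dagger-\dot\phi,\qquad D(t)=e^{i\phi(t)},\tag{5}$$
with $\phi(t)$ real and diagonal. It sends $M(t)$ to $D(t)M(t)D(0)^\dagger$. If $D(0)=1$, the law of the record is unchanged for every initial state. Thus no choice of probes can separate a detuning from a phase modulation of the drive.

A *splitting* consists of a partition of $\{0,1\}^n$ into *sectors* $\Omega$ and, for each sector, a partition $[n]=S_1\sqcup S_2$ such that $\Omega=\Omega_1\times\Omega_2$ with $\Omega_i\subseteq\{0,1\}^{S_i}$. Either $S_i$ may be empty. A matrix is *split* if it is block diagonal over the sectors and each block has the form $A_1\otimes1+1\otimes A_2$.

**Definition 2 (Equivalence).** Suppose $H(t)$ is split for all $t$, with a fixed splitting. Its *partial time reversal* replaces each block $H_1\otimes1+1\otimes H_2$ by $H_1\otimes1-1\otimes\bar H_2$. Two Hamiltonians are *equivalent* if, after a change of frame of each, they are related by a partial time reversal.

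A transverse field singles out a frame. Write $f_j(x,t)=\langle x\oplus e_j|H(t)|x\rangle$ for the amplitude to flip only qubit $j$.

**Definition 3 (Driven Hamiltonian and canonical form).** We call $H$ *$g$-driven* if $|f_j(x,t)|\ge g>0$ for all $j,x,t$. Its *canonical form* $K(t)$ is its image under the change of frame for which
$$\langle x\oplus e_j|K(t)|x\rangle\in i\,\mathbb R_{>0}\qquad\text{whenever }x_j=x_{j+1}=\dots=x_n=0.\tag{6}$$

The edges in Eq. (6) form a spanning tree of the hypercube. Hence $K$ is unique up to a multiple of the identity, which we ignore. Explicitly, with arguments chosen continuously in time,
$$\phi(x)=\sum_jx_j\big[\tfrac\pi2-\arg f_j(x_1,\dots,x_{j-1},0,\dots,0)\big].$$
For sparse $H$, the $j$th summand involves only $j$ and its neighbors. So $K=\sum_PK_P(t)P$ contains only Pauli strings of diameter at most $5$, and $K_P,\dot K_P$ are bounded.

A nonidentity string is *even* or *odd* according to its number of $Y$ factors. The reversal $K\mapsto-\bar K$ preserves Eq. (6) and changes the signs of exactly the even coefficients.

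**Example 1 (Ising-type chain).** Take the benchmark of Ref. [6] and add unknown detunings and $ZZ$ couplings,
$$H=\sum_j\big(h_jX_j+J_jY_jY_{j+1}+\Delta_jZ_j+\zeta_jZ_jZ_{j+1}\big),$$
with all coefficients time dependent and $h_j\ge g$. The canonical frame is a fixed rotation, and
$$K=\sum_j\big(h_jY_j+J_jX_jX_{j+1}+\Delta_jZ_j+\zeta_jZ_jZ_{j+1}\big).$$
Learning $K$ therefore means learning the original coefficients.

## III. Protocol description

### A. Overview

By Eq. (2), multiplying by a current inserts the map $\mathcal J_j$ into the evolution. Polynomials in these maps project onto computational-basis configurations, and commutators with their time derivatives generate rotations. Postprocessing can thus isolate a patch and prepare probe states on it at any time during a run. The isolation plays the role of the Zeno kicks of Ref. [3], but nothing is applied to the device. Each time is treated separately, so errors do not accumulate.

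### B. From weak-measurement signals to local moments

Let $\nabla B=\dot B+i[H,B]$. A *moment* of $H$ at time $t$, of length $l$ and order at most $\ell$, is a number
$$\operatorname{Tr}\big[\mathcal J_{B_l}\cdots\mathcal J_{B_1}(1)\big],\qquad B_i\in\{\nabla^kZ_j(t):\ j\in[n],\ 0\le k\le\ell\}.\tag{7}$$
It is a polynomial in $H(t),\dots,H^{(\ell-1)}(t)$. A change of frame conjugates every $\nabla^kZ_j$ by $D$, so the moments do not depend on the frame. The moments of a patch Hamiltonian are defined in the same way on the qubits of $R$.

Moments detect diagonal terms. In Example 1 with $J\equiv0$, at an interior site,
$$\nabla^2Z_j=2\dot h_jY_j-4h_j^2Z_j+4h_jX_j(\Delta_j+\zeta_{j-1}Z_{j-1}+\zeta_jZ_{j+1}).$$
The moment with $(B_1,B_2,B_3)=(\nabla^2Z_j,Z_{j+1},\nabla^2Z_j)$ then equals $2^n\cdot32h_j^2\Delta_j\zeta_j$.

**Proposition 1 (Estimation of local moments).** *Let $H$ be sparse, and assume one of the following.*

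1. *The runs are independent and start in the maximally mixed state.*
2. *$H$ is $g$-driven. The initial states are arbitrary and unknown, and may depend on earlier records.*

*Let $|R|$ be bounded and $t\in[1,T-1]$. Any moment of $H_{R|b}$ at time $t$, of bounded length and order, can be estimated within $\epsilon$ with probability $1-\delta$ from $\epsilon^{-2-o(1)}\log(1/\delta)$ runs.*

The estimator is built from products of linearly filtered currents (Appendix A). In case 1, all averaged signals vanish identically.

### C. Hamiltonian reconstruction step by step

Let $H$ be sparse and $g$-driven, and let $R_j$ be the ball of radius $5$ around qubit $j$. Put $a=\epsilon/6$. Choose a grid $1=t_0<t_1<\cdots$ in $[1,T-1]$ with spacing $ca$, so that each $K_P$ varies by at most $a$ per step. The constant $L$ and the tolerance $\epsilon'$ are specified in Sec. V.

1. *Estimate the moments.* For each $j$ and $t_k$, estimate within $\epsilon'$ all moments of $H_{R_j|0}$ of order at most $2$ and length at most $L$. The same runs serve for all of them.

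2. *Fit each patch.* Search a $c\epsilon'$-net of bounded Hermitian pairs $(G,\dot G)$ on $R_j$, with $G$ being $g/2$-driven. Take a pair whose moments match the estimates within $2\epsilon'$. Let $\hat K^{(j)}_P(t_k)$ be the coefficients of its canonical form.

3. *Read off the coefficients.* For each string $P$ of diameter at most $5$, fix a qubit $j(P)$ in its support. For odd $P$, output $\hat K_P^{(j(P))}(t_k)$. For even $P$, *keep* the pair $(P,t_k)$ if $|\hat K_P^{(j(P))}(t_k)|\ge4a$, and otherwise output $0$.

4. *Synchronize the signs.* Join kept pairs $(P,t_k)$ and $(P',t_k)$ that share a qubit $j$, with relative sign that of $\hat K_P^{(j)}\hat K_{P'}^{(j)}$. Join kept pairs $(P,t_k)$ and $(P,t_{k+1})$ with relative sign $+1$. Propagate an arbitrary sign along a spanning tree of each component. Output these signs times the magnitudes from step 3.

5. *Extend in time.* Keep the output $\hat K(t)$ constant between grid points.

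## IV. Identifiability

The two symmetries of Sec. II C account for every ambiguity of the readout.

**Theorem 1 (Classification).** *Let $H(t)$ and $H'(t)$ be arbitrary $n$-qubit Hamiltonians, real analytic on $[0,T]$, monitored with the same $\Gamma_j,\eta_j$. The following are equivalent.*

1. *Their records have the same law for the maximally mixed initial state.*
2. *Their records have the same law for every computational-basis initial state.*
3. *$H$ and $H'$ are equivalent in the sense of Definition 2.*

The theorem includes nonlocal Hamiltonians, conservation laws, free fermions and kinetically constrained models. It rests on an algebraic statement. Given a splitting, write each block of a split matrix with $\operatorname{Tr}A_2=0$, and define blockwise
$$\Theta(A_1\otimes1+1\otimes A_2)=A_1\otimes1+1\otimes\bar A_2 .$$
The split matrices form a Lie algebra containing the $Z_j$. The map $\Theta$ is a real-linear automorphism of it that fixes each $Z_j$.

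**Proposition 2 (Rigidity).** *Let $(B_\nu)$ and $(B'_\nu)$ be families of Hermitian $n$-qubit matrices with the same index set, and with $B_j=B_j'=Z_j$ for $j\in[n]$. Suppose that all traces $\operatorname{Tr}[\mathcal J_{B_{\nu_l}}\cdots\mathcal J_{B_{\nu_1}}(1)]$ agree for the two families. After conjugating each family by a diagonal unitary, there is a splitting for which every $B_\nu$ is split and $B'_\nu=\Theta(B_\nu)$.*

We outline the proof, which is given in Appendix B. The two families define two representations of one real Lie algebra. In the application this is the algebra generating the Kraus operators, a viewpoint developed in Ref. [14]. The traces determine the real parts of the highest weights. Because the $Z_j$ have simple joint spectrum, each highest weight has at most one nonzero Dynkin label on each simple ideal. This restriction is familiar from the theory of weight-multiplicity-free representations [15]. The only remaining freedom is to conjugate some of the ideals.

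The classification also decides which local quantities can be learned. Let $F$ be a locally Lipschitz real function of the *jet* $(G,\dot G,\dots,G^{(\ell)})$ of an $m$-qubit Hamiltonian, with $m,\ell$ fixed. Call $F$ *invariant* if it takes equal values, at every time, on equivalent analytic Hamiltonians.

**Theorem 2 (Local invariants are efficiently learnable).** *If $F$ is not invariant, it is not determined by the records from computational-basis inputs. If $F$ is invariant, there is a constant $\alpha$ with the following property. For every sparse $H$ and any list of $n_R$ patches of size $m$,*
$$N=O\big(\epsilon^{-\alpha}\log(n_RT/\delta)\big)$$
*runs from the maximally mixed state suffice to estimate $F(H_{R|b})$ within $\epsilon$, for all listed patches and all $t\in[1,T-1]$, with probability $1-\delta$. The implied constant may depend on $F$.*

No drive is needed here, so pulses may pass through zero. Invariant quantities include each transition amplitude $|G_{xy}|$ with $x\ne y$. They also include the weighted detuning $|G_{xy}|^2\,|G_{xx}-G_{yy}+\partial_t\arg G_{xy}|$, which contains the $ZZ$ couplings.

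## V. Error bounds and sample complexity

For driven Hamiltonians, the dependence on the moments can be made sharp. Let $\mathbf v_j$ be the vector of the coefficients $K_P$ with $P$ even and acting on qubit $j$.

**Proposition 3 (Stability).** *Fix $m$, $g$ and a norm bound. There are constants $L,C$ with the following property. Let $(H,\dot H)$ and $(H',\dot H')$ be Hermitian $m$-qubit pairs within the norm bound, with $H,H'$ $g$-driven. Suppose their moments of order at most $2$ and length at most $L$ differ by at most $\epsilon'$. Then their canonical forms satisfy*
$$|K_P-K'_P|\le C\epsilon'\ \ (P\text{ odd}),\qquad\|\mathbf v_j-\mathbf v_j'\|_2\,\|\mathbf v_j+\mathbf v_j'\|_2\le C\epsilon'\ \ (j\in[m]).\tag{8}$$

The proof (Appendix C) uses the unknown drive to generate all real product states in postprocessing. The first-order response of these states gives the odd coefficients. The second-order response gives the square of a polynomial that encodes $\mathbf v_j$.

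To describe the remaining signs, consider the pairs $(P,t)$ with $P$ even, $t\in[1,T-1]$ and $|K_P(t)|\ge\epsilon$. Link two pairs if they have the same time and overlapping strings. Also link $(P,t)$ and $(P,t')$ if $|K_P|\ge\epsilon$ between $t$ and $t'$. The connected components are the *$\epsilon$-clusters*.

**Theorem 3 (Sample complexity).** *Let $H$ be sparse and $g$-driven. The initial states are arbitrary and unknown, and may depend on earlier records. With probability $1-\delta$, the protocol of Sec. III C outputs $\hat K$ such that*
$$|\hat K_P(t)-s_P(t)K_P(t)|\le\epsilon\qquad\text{for all }P\text{ and }t\in[1,T-1],$$
*where $s_P(t)=1$ for odd $P$ and $s_P(t)=\pm1$ for even $P$. The cost and the signs are as follows.*

*(a) In general, take $\epsilon'=c\epsilon^2$. Then $N=\epsilon^{-4-o(1)}\log(nT/\delta)$ runs suffice, and $s$ is constant on each $\epsilon$-cluster.*

*(b) Suppose that at every time the even strings with $|K_P(t)|\ge g$ cover all qubits and have a connected overlap graph. For $\epsilon\le g$, take $\epsilon'=c\epsilon$. Then $N=\epsilon^{-2-o(1)}\log(nT/\delta)$ runs suffice, and $s$ is one global sign on the even strings.*

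*The postprocessing uses $O(nT\epsilon^{-C}\log(nT/\delta))$ filtered values and arithmetic operations.*

Example 1 falls under (b) when $J_j\ge g$, as in the simulations of Ref. [6], and the known sign of $J$ fixes $s$. All of $h_j,J_j,\Delta_j,\zeta_j$ are then recovered without ambiguity.

For static $H$, consecutive segments of length $3$ of one record are valid runs. A single record of duration $3N$ therefore suffices. If Eq. (4) is assumed only for $k\le2$, Theorem 3 still holds with $N=O(\epsilon^{-C}\log(nT/\delta))$, as shown in Appendix C.

**Proposition 4 (Lower bounds).** *Let $T=3$, let the runs start in the maximally mixed state, and require success probability $2/3$.*

*(i) For small $\epsilon$, the guarantee of Theorem 3(a) requires $\Omega(\epsilon^{-4}\log n)$ runs when $n\ge4$. That of Theorem 3(b) requires $\Omega(\epsilon^{-2})$ runs already for one qubit.*

*(ii) Let $J=1/20$ and let $n\ge4$ be even. Distinguishing the two signs requires at least $2^{n-1}/3$ runs for each of*
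$$H^{\rm ring}_\pm=J\sum_{j<n}X_jX_{j+1}\pm JX_nX_1,\qquad H^{\rm chain}_\pm=\sum_jY_j+J\sum_{j<n}X_jY_{j+1}+Z_1\pm Z_n .$$
*The two ring Hamiltonians are not equivalent.*

The ring shows that, without a drive, the global equivalence class cannot be learned efficiently. The chain shows the same for the relative sign of distinct clusters.

**Main result.** *Single-basis monitoring determines an analytic Hamiltonian exactly up to changes of frame and partial time reversal. For sparse driven systems, passive monitoring reconstructs the canonical form, up to one sign per cluster, over a window of any length. The number of runs is logarithmic in $nT$ and has the optimal exponent in $1/\epsilon$.*

## VI. Conclusion and outlook

The restriction to short windows, the need for probe states and the blindness to $ZZ$ couplings can all be lifted by using correlations of the record. The exact limitations of the readout are the two symmetries in Theorem 1.

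The guarantees are asymptotic. Their constants grow quickly with the patch size and with $1/(\eta_j\Gamma_j)$, and we have not optimized them or tested the protocol numerically. The three-point moment in Sec. III B suggests that specific models need much shorter moments than the general proof uses. Two questions remain open: the optimal exponent $\alpha$ in Theorem 2, and the classification when the dissipative part of the generator is also unknown.

## Appendix A: Estimation of the local moments

For any matrix $G$, let $\mathcal S_G(\rho)=G\rho+\rho G^\dagger$. This map is real linear in $G$, and
$$\mathcal S_{[G,G']}=[\mathcal S_G,\mathcal S_{G'}],\qquad\mathcal S_B=2\mathcal J_B\ \text{ for Hermitian }B.\tag{A1}$$
Let $Q_x$ be the projector onto a configuration $x$ of a set $R$ of qubits. The map $\mathcal P_x(\rho)=Q_x\rho Q_x$ satisfies
$$\mathcal P_x=\prod_{j\in R}\tfrac12\big(\mathcal J_j^2+(-1)^{x_j}\mathcal J_j\big).\tag{A2}$$

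### 1. Filtering the currents

For a superoperator $\mathcal A(t)$, define the derivation $\mathsf d\mathcal A=\dot{\mathcal A}+[\mathcal A,\mathcal L_t]$. It satisfies
$$\partial_s\big(\Phi_{t,s}\mathcal A(s)\Phi_{s,r}\big)=\Phi_{t,s}\,\mathsf d\mathcal A(s)\,\Phi_{s,r}.$$
Since $\Phi$ preserves the trace, differentiating Eq. (2) $k$ times in any $t_i$ replaces $\mathcal J_{j_i}$ by $\mathsf d^k\mathcal J_{j_i}(t_i)$.

Call $\mathcal A$ *readable* if it is a real polynomial in the $\mathsf d^k\mathcal J_j$ whose coefficients are known and independent of $t$. It has *bounded size* if the degree, the number of monomials, the coefficients and the orders $k$ are bounded.

**Lemma 1.** *Let $H$ be sparse, let $\mathcal A$ be readable of bounded size, and let $t\le T-1$. There is a known function $\hat A$ of the currents on $[t,t+1]$ such that, for every initial state,*
$$\big|\mathbb E\hat A-\operatorname{Tr}[\mathcal A(t)\rho(t)]\big|\le\epsilon,\qquad\mathbb E\hat A^2\le\epsilon^{-o(1)}.$$

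*Proof.* We first show that
$$\|\mathsf d^k\mathcal J_j\|_\diamond\le C^kk!.\tag{A3}$$
Expand $\mathsf d^k\mathcal J_j$ into nested commutators of $\mathcal J_j$ with local terms of $\mathcal L_t$. If these terms are differentiated $r_1,\dots,r_p$ times, then $\sum_i(r_i+1)=k$, and the commutator has norm at most $C^k\prod_ir_i!$. Call $\prod_ir_i!$ its weight. A further time derivative multiplies the total weight by at most $k$. A further commutator multiplies it by at most $C(k+1)$, because only local terms meeting the current support contribute. This gives Eq. (A3).

It suffices to treat a monomial $\mathcal A=\mathsf d^{k_l}\mathcal J_{j_l}\cdots\mathsf d^{k_1}\mathcal J_{j_1}$. Put $\bar k=\sum_ik_i$, and take an integer $q>\bar k$ and a width $\tau\le1/l$. Let $p_{i,r}$ be the orthonormal Legendre polynomials of $[i-1,i]$. Define
$$w_i(t+\tau s)=\tau^{-k_i-1}\sum_{r=0}^qp_{i,r}^{(k_i)}(0)\,p_{i,r}(s)\qquad\text{for }s\in[i-1,i),$$
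and $w_i=0$ elsewhere. Then $\int w_ip=p^{(k_i)}(t)$ for every polynomial $p$ of degree at most $q$. Legendre polynomials grow at most exponentially in the degree on bounded complex sets, so $|w_i|\le C^q\tau^{-k_i-1}$. Set
$$\hat A=\prod_{i=1}^l\kappa_{j_i}^{-1}\int w_iI_{j_i}.$$

The mean of $\hat A$ is the integral of Eq. (2) against $\prod_iw_i(t_i)$. For $i=1,\dots,l$ in this order, replace the integral over $t_i$ by the $k_i$th derivative at $t_i=t$. At step $i$ the earlier variables equal $t$, so the integrand is defined for all $t_i\in[t,t+i\tau]$. By Taylor's theorem and Eq. (A3), the error of this step is at most $(C\tau)^{q+1}\prod_{r\ge i}\|w_r\|_1$. The total bias is therefore at most $C^q\tau^{q+1-\bar k}$.

By Eq. (1), each factor of $\hat A$ is the sum of a variable bounded by $\|w_i\|_1$ and a centered Gaussian of standard deviation $\|w_i\|_2/\kappa_{j_i}$. Hölder's inequality gives $\mathbb E\hat A^2\le C^q\tau^{-C}$. Take $\tau=e^{-q}$ and $q=\lceil C_1\sqrt{\log(1/\epsilon)}\rceil$ with $C_1$ large. ∎

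### 2. Removing the backaction and isolating a patch

The commutator with $H$ is a derivation of the operator product. Hence, for Hermitian $B(t)$,
$$\mathcal J_{\nabla B}=\mathsf d\mathcal J_B-\sum_i\Gamma_i[\mathcal J_B,\mathcal J_i^2].\tag{A4}$$
Only $i\in\operatorname{supp}B$ contribute. By induction, every $\mathcal J_{\nabla^kZ_j}$ is readable, through a polynomial independent of $H$. For sparse $H$ and bounded $k$, it has bounded size.

Fix $R$ and let $\mathsf E=\prod_{i\in\partial R}(1-\frac14\operatorname{ad}_{Z_i}^2)$. This map deletes the Pauli strings that flip a qubit of $\partial R$. By Eq. (A1), its $i$th factor replaces $\mathcal J_B$ by $\mathcal J_B-[\mathcal J_i,[\mathcal J_i,\mathcal J_B]]$. So $\mathcal J_{(\mathsf E\nabla)^kZ_j}$ is also readable of bounded size, for bounded $|R|$ and $k$.

Suppose $B$ is supported on $R\cup\partial R$ and is diagonal on $\partial R$. Then $\mathsf E\nabla B=\dot B+i[\mathsf EH,B]$. The terms of $\mathsf EH$ that avoid $R$ commute with $B$. By induction, for $j\in R$,
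$$(\mathsf E\nabla)^kZ_j=\sum_b\nabla_b^kZ_j\otimes|b\rangle\langle b|,$$
where $\nabla_b$ is defined with $H_{R|b}$. Let $B_1,\dots,B_l$ be operators of this form, with blocks $B_{i,b}$. For any state $\rho$ and any configuration $x$ of $R$,
$$\operatorname{Tr}[\mathcal J_{B_l}\cdots\mathcal J_{B_1}\mathcal P_{x,b}\,\rho]=\operatorname{Tr}[\mathcal P_{x,b}\,\rho]\;\operatorname{Tr}\big[\mathcal J_{B_{l,b}}\cdots\mathcal J_{B_{1,b}}(|x\rangle\langle x|)\big].\tag{A5}$$
Summing the last factor over $x$ gives a moment of $H_{R|b}$.

### 3. Occupation of local configurations

**Lemma 2.** *Let $H$ be sparse and $g$-driven, and let $|R|$ be bounded. Then $\operatorname{Tr}[Q_x\rho(t)]\ge c$ for every initial state, every $x\in\{0,1\}^R$ and every $t\ge1$.*

*Proof.* Let $x,y\in\{0,1\}^R$ differ in at most one bit. We claim that for small $\tau$ there is $c_\tau>0$ such that
$$\operatorname{Tr}[Q_x\rho(s+\tau^3+\tau)]\ge c_\tau\big(g^2\tau^2\operatorname{Tr}[Q_y\rho(s)]-C\tau^3\big).\tag{A6}$$

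Let $O=\Phi^*_{s+\tau^3+\tau,\,s+\tau^3}(Q_x)\ge0$. Its second-order Dyson polynomial $O_2$ is supported on the set $R'$ of qubits within distance $2$ of $R$. By sparsity, $\|O-O_2\|\le C\tau^3$. Let $z$ be a basis state with $z_R=y$. If $y\ne x$, the first-order term and the dephasing terms have zero diagonal, so
$$\langle z|O|z\rangle\ge\tau^2\langle z|H(s)Q_xH(s)|z\rangle-C\tau^3\ge g^2\tau^2-C\tau^3 .$$
If $y=x$, then $\langle z|O|z\rangle\ge1-C\tau$. In both cases $\operatorname{diag}(O)\ge(g^2\tau^2-C\tau^3)Q_y$.

By Eq. (1), $\Phi_{s+\tau^3,s}$ is an average of channels $\Psi$. In each of them, the maps $\mathcal J_i^2$ with $i\in R'$ are applied at the rings of independent Poisson clocks of rate $\Gamma_i$. The rest of the generator acts between rings. With probability at least some $c_\tau>0$, every clock rings exactly once.

On that event, each stretch between rings changes a bounded operator supported on $R'$ by at most $C\tau^3$. The rings together take its diagonal part. Telescoping gives $\|\Psi^*(O_2)-\operatorname{diag}(O_2)\|\le C\tau^3$, and the same bound follows for $O$. Off that event, $\Psi^*(O)\ge0$. This proves Eq. (A6).

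For each $p>0$, Eq. (A6) with small enough $\tau$ turns a probability at least $p$ for $y$ into a probability at least some $p'>0$ for $x$. This takes a time at most $1/|R|$ that depends only on $p$. Iterate $|R|$ times, starting from $p=2^{-|R|}$, and let $\sigma\le1$ be the total duration. At time $t-\sigma$, some configuration has probability at least $2^{-|R|}$. Correcting its bits one at a time proves the lemma. ∎

### 4. Proof of Proposition 1

Let $\rho_\nu(t)$ be the average state of run $\nu$, conditioned on the earlier records. Then $\operatorname{Tr}[\mathcal P_{x,b}\rho_\nu(t)]\ge c$. In case 1 this holds because the maximally mixed state is stationary. In case 2 it follows from Lemma 2 applied to $R\cup\partial R$.

Apply Lemma 1, with accuracy $c\epsilon$, to the two traces containing $\rho$ in Eq. (A5). Average the estimators over a block of $\epsilon^{-2-o(1)}$ runs. Their deviations from their conditional means are martingale differences. By Chebyshev's inequality, with conditional probability at least $3/4$, all block averages are within $2c\epsilon$ of the traces evaluated on the block average of the $\rho_\nu(t)$.

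Equation (A5) holds for this averaged state. Taking ratios and summing over $x$ therefore gives the moment within $\epsilon$. By Azuma's inequality, the median over $O(\log(1/\delta))$ blocks fails with probability at most $\delta$. ∎

## Appendix B: Details of the classification

We use the standard structure theory of reductive Lie algebras and the theorem of the highest weight [16].

### 1. Proof of Proposition 2

*Step 1: sectors.* Let $\mathfrak g$ be the real Lie algebra generated by the matrices $B_\nu\oplus B_\nu'$. Let $\pi,\pi'$ be its two projections. By Eqs. (A1) and (A2), for $G\in\mathfrak g$, the Taylor coefficients in $s$ of
$$|\langle y|e^{s\pi(G)}|x\rangle|^2=\operatorname{Tr}\big[\mathcal P_y\,e^{s\mathcal S_{\pi(G)}}\mathcal P_x(1)\big]$$
are linear combinations of the given traces. They are therefore unchanged when $\pi$ is replaced by $\pi'$. The lowest orders give
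$$|\pi(G)_{yx}|=|\pi'(G)_{yx}|\ \ (x\ne y),\qquad\operatorname{Re}\pi(G)_{xx}=\operatorname{Re}\pi'(G)_{xx}.\tag{B1}$$

Join $x$ and $y$ if some $\pi(G)_{yx}$ is nonzero, and take the connected components as sectors. By Eq. (B1), they are the same for $\pi'$. Fix a sector $\Omega$, put $V=\mathbb C^\Omega$, and replace $\mathfrak g$ by its restriction to $V\oplus V$. The element $Z=\sum_j2^jZ_j$ has simple spectrum on $V$, so invariant subspaces are spanned by basis vectors. By connectedness, $\pi$ and $\pi'$ are irreducible.

*Step 2: highest weights.* Since $\mathfrak g$ is closed under the adjoint, it is the direct sum of its center and a semisimple algebra $\mathfrak s$. The center acts by scalars in both representations. Each simple ideal of $\mathfrak s$ is closed under the adjoint, because distinct ideals are orthogonal for the trace form while $\operatorname{Tr}GG^\dagger>0$ for $G\neq0$.

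The centralizer $\mathfrak h$ of the semisimple element $Z$ consists of diagonal matrices. It is abelian, and hence a Cartan subalgebra. Every root takes a nonzero real value on $Z$, and we call the root positive if this value is positive.

Define the conjugation of weights by $(\sigma\lambda)(h)=\overline{\lambda(h)}$ for $h\in\mathfrak h$. It preserves the values at $Z$, so it permutes the simple roots by an automorphism of the Dynkin diagram. The simple ideals of $\mathfrak s$ correspond to the $\sigma$-orbits of connected components of the diagram.

The basis vector that maximizes $Z$ is a highest weight vector $v$ for both representations. Let $\lambda,\lambda'$ be the highest weights. By Eq. (B1),
$$\lambda+\sigma\lambda=\lambda'+\sigma\lambda'.\tag{B2}$$

*Step 3: on each simple ideal, $\lambda$ has at most one nonzero Dynkin label.* Suppose first that one connected component has two nonzero labels. Then it contains a path of simple roots $\alpha_1,\dots,\alpha_k$, with $k\ge2$, whose end labels $\lambda_1,\lambda_k$ are positive and whose interior labels vanish. Let $\mathsf e_i,\mathsf f_i$ be the Chevalley generators, and put
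$$u=\mathsf f_k\cdots\mathsf f_1v,\qquad u'=\mathsf f_1\cdots\mathsf f_kv.$$
A vector of weight $\lambda-\sum_{i\in S}\alpha_i$, with $r\notin S$, is annihilated by $\mathsf e_r$. It is therefore an eigenvector of $\mathsf e_r\mathsf f_r$ with eigenvalue $\lambda_r-\sum_{i\in S}\langle\alpha_i,\alpha_r^\vee\rangle$. This eigenvalue is positive if $\lambda_r>0$ or if $r$ is adjacent to $S$. It follows that $u$, $u'$ and $\mathsf e_ku$ are nonzero.

The vectors $u,u'$ have the same weight and $Z$ has simple spectrum, so $u=\beta u'$ for a scalar $\beta$. If $k\ge3$, then $\mathsf e_ku'=\lambda_k\mathsf f_1\cdots\mathsf f_{k-1}v=0$ because $\lambda_{k-1}=0$. This contradicts $\mathsf e_ku\neq0$. If $k=2$, applying $\mathsf e_2$ and $\mathsf e_1$ gives, respectively,
$$\beta=\frac{\lambda_2-\langle\alpha_1,\alpha_2^\vee\rangle}{\lambda_2}>1,\qquad\beta=\frac{\lambda_1}{\lambda_1-\langle\alpha_2,\alpha_1^\vee\rangle}<1,$$
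which is again a contradiction.

Suppose next that two distinct components exchanged by $\sigma$ both carry nonzero labels. The module $V$ is a tensor product over components, and these two factors are faithful. For a root $\alpha$ of the first component, the first factor has two weights differing by $\alpha$, and the second has two weights differing by $\sigma\alpha$. Hence $V$ has two weights differing by $\alpha-\sigma\alpha\ne0$. They agree on $Z$, contradicting its simple spectrum.

The same argument applies to $\lambda'$. Equation (B2) now forces $\lambda'=\lambda$ or $\lambda'=\sigma\lambda$ on each simple ideal. Let $\mathfrak s_1$ be the sum of the ideals on which $\lambda'=\lambda$, and let $\mathfrak s_2$ be the sum of the others.

*Step 4: the tensor factors are sets of qubits.* The images $\pi(\mathfrak s_1)$ and $\pi(\mathfrak s_2)$ generate commuting unital $*$-algebras, which together generate all operators on $V$. Hence $V=V_1\otimes V_2$ as a Hilbert space, and each $\pi(G)$ has the form $G_1\otimes1+1\otimes G_2$. We include the central scalar in $G_1$, so that $G_2$ is traceless.

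If both summands of $Z_j$ were nonscalar, $Z_j$ would have at least three eigenvalues. So each $Z_j$ acts on one factor only. This defines $[n]=S_1\sqcup S_2$, with the scalar $Z_j$ assigned to $S_1$.

The $Z_j$ with $j\in S_i$ have a simple joint spectrum $\Omega_i$ on $V_i$, and $\Omega=\Omega_1\times\Omega_2$. Products of joint eigenvectors are computational-basis vectors up to phases. After conjugation by a diagonal unitary, every $\pi(G)$ is therefore split.

*Step 5: conclusion.* On $\mathfrak s$, the irreducible representations $\Theta\circ\pi$ and $\pi'$ have the same highest weight, so they have an invertible intertwiner $U$. Both respect the adjoint. Thus $U^\dagger U$ is scalar, and we may take $U$ unitary.

For Hermitian $G\in\mathfrak g$, the difference $U\Theta(\pi(G))U^\dagger-\pi'(G)$ comes from the center and is scalar. Its trace vanishes by Eq. (B1), so it is zero. Taking $G=Z$ shows that $U$ is diagonal. Collecting the diagonal unitaries over all sectors proves the proposition. ∎

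### 2. From moments to Hamiltonians

The frame $\phi=\int_0^t\operatorname{diag}H$ removes the diagonal of $H$ and preserves analyticity.

**Lemma 3.** *Let $H,H'$ be analytic with zero diagonal, and let $0\le\ell\le\infty$. Suppose all their moments of order at most $\ell+1$ agree at $t=0$. After constant changes of frame, there is a splitting such that $iH^{(k)}(0)$ is split and $iH'^{(k)}(0)=\Theta(iH^{(k)}(0))$ for all integers $0\le k\le\ell$.*

*Proof.* Apply Proposition 2 to the operators $\nabla^kZ_j(0)$ with $k\le\ell+1$, and use induction on $k$. The operator $\nabla^{k+1}Z_j$ equals $[iH^{(k)},Z_j]$ plus a fixed real Lie polynomial in $Z_j,iH,\dots,iH^{(k-1)}$. So $[Z,iH^{(k)}]$ is split, and $\Theta$ maps it to $[Z,iH'^{(k)}]$.

Choose a real polynomial $p$ with $p(s)=1/s$ at all nonzero differences of eigenvalues of $Z$. Every matrix $A$ with zero diagonal equals $p(\operatorname{ad}_Z)[Z,A]$. Since $\Theta$ commutes with $\operatorname{ad}_Z$, the claim follows. ∎

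### 3. Proof of Theorem 1

(3)⇒(2). It suffices to consider unit efficiency, where the density of the record is $\|M(T)|x\rangle\|^2$. A change of frame leaves this density unchanged. For a split Hamiltonian, the solution of Eq. (3) on a sector is $M_1\otimes M_2$, with $M_i$ driven by the currents in $S_i$. Partial time reversal replaces it by $M_1\otimes\bar M_2$, which gives the same density.

(2)⇒(1) follows by averaging over $x$.

(1)⇒(3). Pass to frames with zero diagonal. The correlation functions (2) agree, and so do their derivatives as all $t_i\to0$. Hence $\operatorname{Tr}[\mathcal A(0)(1)]$ agrees for every readable $\mathcal A$. By Eq. (A4), all moments agree at $t=0$. Lemma 3 with $\ell=\infty$ and analyticity show that $H(t)$ is split and $iH'(t)=\Theta(iH(t))$ for all $t$. This is a partial time reversal. ∎

### 4. Proof of Theorem 2

The first claim follows from Theorem 1. Let $F$ be invariant. Let $\mathcal V$ be the set of pairs $(\gamma,\gamma')$ of $\ell$-jets whose moments of order at most $\ell+1$ all agree.

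We claim that $F(\gamma)=F(\gamma')$ on $\mathcal V$. Extend both jets to polynomials in time and pass to frames with zero diagonal. Truncate the resulting Taylor series at order $\ell$, and undo the changes of frame. This gives analytic Hamiltonians with jets $\gamma,\gamma'$. They are equivalent by Lemma 3, which proves the claim.

The moments are polynomials in the jet. By the Hilbert basis theorem, finitely many of them, $\mathsf m_1,\dots,\mathsf m_r$, suffice to define $\mathcal V$. We use the Łojasiewicz inequality [17, Cor. 2.6.7]: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^\beta\le C|f_1|$ for some $\beta,C>0$. On a bounded ball of jets this gives
$$|F(\gamma)-F(\gamma')|\le C\operatorname{dist}\big((\gamma,\gamma'),\mathcal V\big)\le C\max_i|\mathsf m_i(\gamma)-\mathsf m_i(\gamma')|^{1/\beta}.$$

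Use Proposition 1 to estimate these moments within $c\epsilon^\beta$, for each listed patch, on a time grid of spacing $c\epsilon$. Output $F$ of any jet in the ball that matches the estimates within this tolerance. The true jets are Lipschitz in time by Eq. (4). A union bound proves the theorem with $\alpha=2\beta+1$. ∎

## Appendix C: Details of the reconstruction-error bound

### 1. Proof of Proposition 3

Extend each pair affinely in time near $t=0$, and pass to the canonical frame. The moments are unchanged. Call a quantity *stable* if its values for the two pairs at $t=0$ differ by at most $C\epsilon'$. All moments used below have length bounded in terms of $m$, and this bound defines $L$.

We use two observations. First, the maps $\mathcal J_B$ are self-adjoint for the trace inner product. So the trace of a product of two nested anticommutators $\mathcal J_{B_l}\cdots\mathcal J_{B_1}(1)$ is a moment. Second, $\nabla$ acts on such nested anticommutators by the Leibniz rule.

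For constant real unit vectors $u,v$, with projectors $\Pi_u,\Pi_v$, direct expansion gives
$$\operatorname{Tr}[\Pi_v\nabla\Pi_u]=-2\langle u|v\rangle\operatorname{Im}\langle v|K|u\rangle,\tag{C1}$$
$$\operatorname{Tr}[(\nabla\Pi_v)(\nabla\Pi_u)]=-2|\langle v|K|u\rangle|^2\qquad\text{if }u\perp v.\tag{C2}$$

*Step 1: drive amplitudes.* Let $\mathbf r(t)=(|f_j(x,t)|^2)_{j,x}$. By Eqs. (A2) and (C2), each entry is a fixed linear combination of moments of order at most $1$. Since $\partial_t\operatorname{Tr}B=\operatorname{Tr}\nabla B$, its derivative is a fixed combination of moments of order at most $2$. So $\mathbf r$ and $\dot{\mathbf r}$ are stable.

*Step 2: normalized rotations.* Let $A_j$ be the part of $-iK$ that flips qubit $j$ and no other qubit. Then
$$A_j=\tfrac14\prod_{i\ne j}\big(1-\tfrac14\operatorname{ad}_{Z_i}^2\big)[Z_j,\nabla Z_j].$$
It is anti-Hermitian and anticommutes with $Z_j$. The matrix $E_j=-A_j^2=\operatorname{diag}(|f_j(x)|^2)$ commutes with $A_j$ and $Z_j$. Therefore
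$$E_jZ_j=-\tfrac14[A_j,[A_j,Z_j]],\qquad E_j^{k+1}A_j=\tfrac14\big[Z_j,[E_jZ_j,E_j^kA_j]\big].$$

Let $p$ be the Hermite interpolation polynomial of $s\mapsto s^{-1/2}$ at the $2^m$ nodes $|f_j(x)|^2$, counted with repetition. Its coefficients are smooth functions of the positive nodes, even where nodes coincide, because divided differences of a smooth function are smooth. Hence
$$\tilde A_j=E_j^{-1/2}A_j=p(E_j)A_j$$
is a real Lie polynomial in the $Z_i$ and $\nabla Z_i$, whose coefficients are fixed smooth functions of $\mathbf r$.

Since $\tilde A_j^2=-1$, the map $\mathcal S_j=\mathcal S_{\tilde A_j}$ is diagonalizable with eigenvalues $0,\pm2i$. So
$$e^{\theta\mathcal S_j}=1+\tfrac12\sin(2\theta)\,\mathcal S_j+\tfrac14(1-\cos2\theta)\,\mathcal S_j^2 .$$

*Step 3: real product states.* By Eq. (6), $\tilde A_j|x\rangle=|x\oplus e_j\rangle$ whenever $x_j=\dots=x_m=0$. For $u=\bigotimes_j(\cos\theta_j|0\rangle+\sin\theta_j|1\rangle)$, we therefore have, at all times near $0$,
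$$\Pi_u=e^{\theta_m\mathcal S_m}\cdots e^{\theta_1\mathcal S_1}\mathcal P_{0\cdots0}(1).$$

By Eq. (A1), this writes $\Pi_u$ as a combination of nested anticommutators of the $Z_i$ and $\nabla Z_i$. The coefficients are fixed smooth functions of $(\theta,\mathbf r)$. Applying $\nabla$ gives a similar formula for $\nabla\Pi_u$, which also involves $\nabla^2Z_i$ and $\dot{\mathbf r}$.

The left sides of Eqs. (C1) and (C2) are thus combinations of moments of order at most $2$. Their coefficients are uniformly Lipschitz in $(\mathbf r,\dot{\mathbf r})$ on a compact box where $\mathbf r\ge g^2$. By Step 1, both left sides are stable, uniformly over real product vectors $u,v$.

*Step 4: odd coefficients.* Write $K=K_{\rm e}+K_{\rm o}$ for the even and odd parts, which have real and imaginary entries, respectively. The right side of Eq. (C1), as a function of $(u,v)$, is linear in $K_{\rm o}$. This linear map is injective, since $\langle u|v\rangle\ne0$ on a dense set and real product vectors span the space. Hence $K_{\rm o}$ is stable.

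*Step 5: even coefficients.* Fix $j$. Restrict to real product vectors with $u_j=(\cos\theta,\sin\theta)$ and $v_j=(-\sin\theta,\cos\theta)$, leaving all other angles free. Then $u\perp v$, and
$$|\langle v|K|u\rangle|^2=\psi^2+|\langle v|K_{\rm o}|u\rangle|^2,\qquad\psi=\langle v|K_{\rm e}|u\rangle .$$
Let $\psi'$ be the same function for the second pair. Steps 3 and 4 give $\|\psi^2-\psi'^2\|_\infty\le C\epsilon'$.

Both functions are real trigonometric polynomials of bounded degree. A product of nonzero trigonometric polynomials is nonzero. Compactness of the unit sphere therefore gives $\|\psi_1\psi_2\|_\infty\ge c\|\psi_1\|_\infty\|\psi_2\|_\infty$ on this finite-dimensional space. Hence
$$\|\psi-\psi'\|_\infty\,\|\psi+\psi'\|_\infty\le C\epsilon' .$$

On qubit $j$, the matrix elements of $1,X,Y,Z$ are $0,\cos2\theta,i,-\sin2\theta$. On every other qubit, the four matrix elements are linearly independent functions of the two angles. So $\psi$ is an injective linear function of $\mathbf v_j$, and Eq. (8) follows. ∎

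### 2. Proof of Theorem 3

The protocol estimates $O(nT/\epsilon)$ moments. By Proposition 1 and a union bound, $(\epsilon')^{-2-o(1)}\log(nT/\delta)$ runs make all estimates $\epsilon'$-accurate with probability $1-\delta$. Assume this event. A net point near the true pair passes the test in step 2. Any pair that passes has moments within $3\epsilon'$ of the true ones, so Proposition 3 applies with $g/2$.

Compress $K$ to the states with all qubits outside $R_j$ equal to $0$. Up to a scalar, the result is a change of frame of $H_{R_j|0}$, and it satisfies Eq. (6) with the inherited order of qubits. It is therefore the canonical form of the patch. Strings of $K$ that act on $j$ lie inside $R_j$ and are unaffected by the compression. The other strings still act trivially on $j$. So the patch has the same coefficients as $K$ on all strings acting on $j$.

Let $\hat{\mathbf v}_j$ be the fitted vector. Since $\max_\pm\|\hat{\mathbf v}_j\pm\mathbf v_j\|_2\ge\|\mathbf v_j\|_2$, Eq. (8) gives
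$$\min_\pm\|\hat{\mathbf v}_j\mp\mathbf v_j\|_2\le\min\Big\{\sqrt{C\epsilon'},\ \frac{C\epsilon'}{\|\mathbf v_j\|_2}\Big\}.$$
In case (b), $\|\mathbf v_j\|_2\ge g$. In both cases, the chosen $\epsilon'$ makes this error and the errors of the odd coefficients at most $a$.

A kept pair has $|K_P(t_k)|\ge3a$. So the fit at any $j\in\operatorname{supp}P$ gives its sign correctly, up to a sign common to that fit. Also, $K_P$ cannot change sign within the next grid step. All relative signs in step 4 are therefore correct. On each component, the output is within $2a$ of the true coefficients times one common sign.

A discarded pair has $|K_P(t)|\le6a=\epsilon$ throughout the following step. The output $0$ is then accurate for either sign.

If $|K_P(t)|\ge\epsilon$, the pair at the preceding grid point is kept. Linked pairs lead in this way to the same component, so the sign is constant on each $\epsilon$-cluster. This proves (a).

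In case (b), a string with $|K_P(t_k)|\ge g\ge6a$ is kept at both $t_k$ and $t_{k+1}$. At each time these strings are connected and meet every other kept string. There is thus a single component, which proves (b).

Each net has $O(\epsilon^{-C})$ points, and step 4 acts on a graph of bounded degree. This gives the stated classical cost. ∎

*Finite smoothness.* Suppose Eq. (4) holds only for $k\le2$. The protocol involves $\mathsf d^k\mathcal J_j$ only for $k\le2$, and Eq. (A3) remains valid for $k\le3$. In Lemma 1, take $q=2$ and place the $i$th filter on $[t+\tau_i,t+2\tau_i]$, with $\tau_i=\epsilon^{3^{l-i}}$. The error of step $i$ is at most $C\tau_i\prod_{r>i}\tau_r^{-2}=C\epsilon$, and $\mathbb E\hat A^2=O(\epsilon^{-C})$. No other part of the proof of Theorem 3 uses higher derivatives.

## Appendix D: Lower bounds

It suffices to prove Proposition 4 at unit efficiency. Expectations below refer to pure white noise.

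*Part (i).* For one qubit with $H=Y+\Delta Z$ and $|\Delta|\le1$, the record has density $p_\Delta=\frac12\operatorname{Tr}M^\dagger M$. The matrices $M$, $M^{-1}$, $\partial_\Delta M$ and $\partial_\Delta^2M$ solve linear Itô systems with bounded constant coefficients. They therefore have finite moments of every order, uniformly in $\Delta$ [18]. Also $1/p_\Delta\le\|M^{-1}\|^2$.

Time reversal gives $p_\Delta=p_{-\Delta}$, so the first derivative of $p_\Delta$ vanishes at $0$. Taylor's theorem and Hölder's inequality now give
$$\mathbb E\frac{(p_\Delta-p_{\Delta'})^2}{p_{\Delta'}}\le C(\Delta-\Delta')^2,\qquad\mathbb E\frac{(p_\Delta-p_0)^2}{p_0}\le C\Delta^4 .\tag{D1}$$
These quantities bound the corresponding relative entropies.

Consider $H=\sum_jY_j+3\epsilon Z_{j_*}$, with $j_*$ uniform in $[n]$. The guarantee (a) identifies $j_*$. The qubits are independent, so by Eq. (D1) the mutual information between $j_*$ and $N$ records is at most $CN\epsilon^4$. Fano's inequality gives $N=\Omega(\epsilon^{-4}\log n)$.

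The guarantee (b), with $g=\frac12$, distinguishes $\Delta=\frac12$ from $\Delta=\frac12+3\epsilon$. Equation (D1) and Pinsker's inequality give $N=\Omega(\epsilon^{-2})$.

*Part (ii).* Treat the two-qubit couplings as separate variables, and expand the density of the record in a Dyson series in these variables. The monitored evolution without couplings has independent increments and does not increase the expected trace norm of a Hermitian operator. Each inserted commutator has norm at most $2J$. So the terms in which each bond $e$ occurs $k_e$ times have total $L^1$ norm at most $\prod_e(2JT)^{k_e}/k_e!$.

If any one bond is removed, the two Hamiltonians are equivalent for all values of the other couplings. For the ring, conjugate by $Z$ on an arc. For the chain, reverse time on the piece containing qubit $n$. Hence every monomial that omits a bond cancels in the difference of the densities. The total variation distance between single records is therefore at most
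$$(e^{2JT}-1)^{n-1}\le2^{1-n}.$$
Success probability $2/3$ requires distance at least $1/3$ after $N$ runs, which gives the bound.

Finally, consider the product of the matrix elements along the closed path that flips each bond of the ring once. It equals $\pm J^n$ and is invariant under changes of frame. An off-diagonal element of a split matrix flips qubits in only one of $S_1,S_2$. Since every bond can be flipped from every configuration, one of these sets is empty in each sector. Reversal of a whole sector multiplies the product by $(-1)^n=1$. The two ring Hamiltonians are therefore not equivalent. ∎
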